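# The price of an unknown link in single-index regression with log-concave covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-index regression the direction of the index can be estimated without knowing the link, but in general with a larger variance than in the parametric model with an intercept. We ask how much larger. Suppose that the covariates have a log-concave density and that the Fisher information of the link is log-concave in the index, as in linear, logit, probit and Poisson regression. We show that the semiparametric variance bound is then at most twice the parametric one, and that the factor two is attained. The proof rests on a sharp inequality for log-concave pairs of real random variables: the best affine predictor of one from the other has at most twice the mean squared error of the conditional expectation.

## 1 Introduction

Let a response $Y$ depend on a row vector $X$ of $d\ge2$ covariates through the conditional density

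$$f(y\mid x)=f(y,x\theta_0).\tag{1.1}$$

If $f$ is unknown, only the direction of $\theta_0$ is identified. We therefore set its last coordinate to one, write $W$ for the first $d-1$ covariates, and put $T=X\theta_0$. Let $J(t)$ be the Fisher information of the family $f(\cdot,t)$. Delecroix, Härdle and Hristache (2003) studied a pseudo maximum likelihood estimator for (1.1) and computed the efficient information for the free coordinates of $\theta_0$:

$$I_0=E\,[J(T)\operatorname{Var}(W\mid T)].\tag{1.2}$$

The binary case is due to Cosslett (1987) and Klein and Spady (1993). Ma and Zhu (2013) treat several indices.

Model (1.1) contains linear regression with unknown error law, where Bickel (1982) showed that ignorance of the error density costs nothing. Efficiency in (1.1) is a weaker property, however. A statistician who knows $f$ fits the model $f(y,c+x\theta)$, and has efficient information

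$$I_1=E\,[J(T)\,\widetilde W^{\mathsf T}\widetilde W]\tag{1.3}$$

for the same coordinates. Here $\widetilde W$ is the residual from the least squares regression of $W$ on $(1,T)$ with weight $J(T)$.

The two matrices agree when $E(X\mid T)$ is affine in $T$, and Shao, Cook and Weisberg (2010) construct an adaptive estimator in that case. Hall and Li (1993) showed that this condition holds approximately for most directions in high dimension. Xu, Jia, Chen and Chen (2026) measure the loss caused by finite bandwidths under a Gaussian design, in a model with independent errors. These results do not bound the loss at a given index when the condition fails.

We look for a guarantee of the kind that Hodges and Lehmann (1956) gave for the Wilcoxon test. Our result is that

$$\tfrac12 I_1\le I_0\le I_1\tag{1.4}$$

whenever the density of $X$ and the function $J$ are log-concave and $EJ(T)<\infty$. The constant $\frac12$ is attained, and neither log-concavity assumption can simply be dropped.

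For a finite measure $\nu$ on the $(t,v)$-plane, define

$$R(\nu)=\min_{c_0,c_1}\int(v-c_0-c_1t)^2d\nu,\qquad D(\nu)=\inf_g\int(v-g(t))^2d\nu.\tag{1.5}$$

The main step is to prove $R\le2D$ for every log-concave density. That some universal constant exists follows from entropy comparisons. For example, the sharp bound $h\ge2+\frac12\log\det\operatorname{Cov}$ in the preprint OpenAI (2026), combined with the Gaussian upper bounds for $h(T)$ and $h(V\mid T)$, gives $R\le(2\pi/e)^2D\approx5.34\,D$. Foucart and Paouris (2023) obtain near-optimality of linear estimators under log-concave errors in a minimax setting. We have not found the best constant in the literature, and our proof does not use these results.

The proof starts with an extreme point argument of the type used by Fradelizi and Guédon (2006) to extend the localization method of Lovász and Simonovits (1993). Here that argument stops at two-dimensional bodies. We then show that a worst counterexample would have two boundary segments crossing its regression line, and that their optimality conditions are incompatible.

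## 2 Reduction to a least favourable design

An *exponential body* is a compact convex set $K=\{(t,v):a(t)\le v\le b(t)\}$ with nonempty interior, equipped with a density $e^{-\alpha v-\beta t}$. It is *uniform* if $\alpha=\beta=0$. We write $\mu(t)$ for the conditional mean of $v$ given $t$. The next two lemmas are proved in the appendix.

**Lemma 2.1** *If $R>2D$ for some log-concave density, then $R>2D$ for some exponential body.*

**Lemma 2.2** *Let $C>1$, and suppose that $R>CD$ for some exponential body. Then there is an exponential body, uniform if the given one is, whose lower boundary contains a decreasing segment $\Gamma'$ and an increasing segment $\Gamma$ with the following properties.*

*(i) The endpoints of each segment lie strictly on opposite sides of the axis $v=0$.*

*(ii) The function $\phi=a^2-C(\mu-a)^2$ is positive at these endpoints.*

*(iii) On each segment, $\int\phi\,\eta\,e^{-\alpha a-\beta t}dt>0$ for every nonnegative convex Lipschitz function $\eta\not\equiv0$.*

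## 3 The prediction inequality

Put

$$m(y)=1-\frac{y}{e^y-1},\qquad m_r(y)=\frac{m(ry)}r,\qquad m_0(y)=\frac y2.\tag{3.1}$$

Thus $m_r(y)$ is the mean of the density proportional to $e^{-ru}$ on $[0,y]$, and it increases with $y$. The function $m$ is concave, and $m(y)\le\min(1,y/2)$.

Let $E_{r,L}$ denote expectation under the density proportional to $(L-y)e^{ry}$ on $[0,L]$. We shall need the elasticity of $m$ and a weighted average of it:

$$\rho(y)=\frac{y\,m'(y)}{m(y)},\qquad \bar\rho(L)=\frac{E_{1,L}[m^2\rho]}{E_{1,L}[m^2]}.\tag{3.2}$$

For $k>0$ and $0<y_0<y_1$, let $\psi(y)=k^2(y-y_0)^2-2m(y)^2$. We call $(k,r,y_0,y_1)$ *admissible* if $\psi(y_1)>0$ and

$$\int_0^{y_1}\psi\,\eta\,e^{ry}dy>0\tag{3.3}$$

for every nonnegative convex Lipschitz $\eta$ with $\eta(0)>0$.

The function $k|y-y_0|-\sqrt2\,m(y)$ is convex, negative at $y_0$ and positive at $y_1$. Hence $\psi>0$ beyond $y_1$, so admissibility is preserved when $y_1$ is increased.

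The following lemma is also proved in the appendix.

**Lemma 3.1** *Let $(k,r,y_0,y_1)$ be admissible.*

*(i) We have $k>\min(1,r)$.*

*Suppose further that $k=r+\gamma(1-r)$ with $0<\gamma<1$, and consider the conditions*

$$\gamma\le\bar\rho(L),\qquad k(L-y_0)\ge2m(L/2).\tag{3.4}$$

*(ii) If $r>1$, some $L\in(0,y_1]$ satisfies (3.4).*

*(iii) If $r<1$, no $L>0$ satisfies (3.4).*

**Theorem 3.1** *Every integrable log-concave density on the plane satisfies $R\le2D$. The uniform density on a planar convex body satisfies $R\le\frac43D$.*

*Proof of Theorem 3.1.* Suppose that one of the assertions fails. Take the body given by Lemmas 2.1 and 2.2, with $C=2$ or $C=4/3$ respectively.

Let $v=\bar b(t)$ be the chord joining the upper endpoints of $\Gamma'$ and $\Gamma$, and let $s$ be its slope. Put $y=\bar b-a$. The chord lies in $K$, so

$$\mu-a=m_\alpha(b-a)\ge m_\alpha(y).\tag{3.5}$$

On $\Gamma$, the variable $y$ is an affine coordinate running from $0$ at the upper endpoint to some $y_1$ at the lower one. In this coordinate $a=k(y_0-y)$ with $0<y_0<y_1$, and the density is proportional to $e^{ry}$. Primed letters refer to $\Gamma'$. If the slopes of the two segments are $\kappa$ and $-\kappa'$, then

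$$k=\frac{\kappa}{\kappa-s},\quad r=\frac{\alpha\kappa+\beta}{\kappa-s},\qquad k'=\frac{\kappa'}{\kappa'+s},\quad r'=\frac{\alpha\kappa'-\beta}{\kappa'+s},\tag{3.6}$$

with positive denominators.

*The case $\alpha\le0$.* Here $m_\alpha(y)\ge y/2$. One of $k,k'$ is at most one, say $k$. Then $\phi\le(y-y_0)^2-Cy^2/4$ on $\Gamma$. This upper bound is positive at $y_1$, and hence beyond $y_1$ by the convexity argument above. Lemma 2.2(iii) gives

$$\int_0^\infty\big[(y-y_0)^2-Cy^2/4\big]\eta(y)e^{ry}dy>0$$

for nonnegative, convex, locally Lipschitz $\eta$ with $\eta(0)>0$. For $C=2$ the integral vanishes when $\eta e^{ry}=e^{-y/y_0}$. In the uniform case, $C=4/3$ and $r=0$, it vanishes when $\eta=(3y_0-y)_+$. Both are contradictions, and the second assertion is proved.

*The case $\alpha>0$, $C=2$.* Rescale $v$ and, if necessary, reflect $t$, so that $\alpha=1$ and $\beta\ge0$. By (3.5) and Lemma 2.2, both quadruples are admissible.

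If $s\le0$, then $k\le\min(1,r)$. If $s>0$ and $\beta=0$, then $k'=r'<1$. Lemma 3.1(i) excludes both possibilities, so $s,\beta>0$. With $\gamma=\beta/(s+\beta)$, formula (3.6) becomes

$$k=r+\gamma(1-r),\qquad k'=r'+\gamma(1-r'),\qquad r'<k'<1<k<r.$$

The lines carrying $\Gamma$ and $\Gamma'$ meet at or beyond their lower endpoints. Let $y^*$ be the value of $\bar b(t)-v$ at the intersection. We may increase both $y_1$ and $y_1'$ to $y^*$, and we have $k(y^*-y_0)=k'(y^*-y_0')$.

Lemma 3.1(ii) provides $L\le y^*$ satisfying (3.4) for $\Gamma$. But

$$k'(L-y_0')-k(L-y_0)=(k-k')(y^*-L)\ge0,$$

so the same $L$ satisfies (3.4) for $\Gamma'$. This contradicts Lemma 3.1(iii). ∎

## 4 Relative efficiency of the semiparametric estimator

We return to (1.1) and make the following assumptions.

(A1) The family $f(\cdot,t)$ is differentiable in quadratic mean, and $EJ(T)<\infty$.

(A2) $X$ has a log-concave density on $\mathbb R^d$.

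(A3) $J$ is positive and log-concave.

Assumption (A3) holds for the usual links:

- In linear regression with any error density of finite Fisher information, $J$ is constant.
- For the logit model, $J(t)=e^t/(1+e^t)^2$.
- For Poisson regression, $J(t)=e^t$.
- For the probit model, $J(t)=1/[M(t)M(-t)]$, where the Mills ratio $M(t)=\int_0^\infty e^{-tu-u^2/2}du$ is log-convex.

**Theorem 4.1** *Under (A1)–(A3), the matrices (1.2) and (1.3) are finite and positive definite, and*

$$I_1^{-1}\le I_0^{-1}\le2\,I_1^{-1}.\tag{4.1}$$

*If $d=2$, $J$ is constant and $X$ is uniform on a convex body, the factor $2$ can be replaced by $4/3$. Both constants are attained.*

*Proof of Theorem 4.1.* The density of $X$ multiplied by $J(x\theta_0)$ is log-concave and integrable, so it has all moments. Fix $u\ne0$ in $\mathbb R^{d-1}$, and let $\nu$ be the image of this weighted law under $X\mapsto(T,Wu)$. The map has rank two, and marginals of log-concave densities are log-concave (Prékopa (1973)). Thus $\nu$ has a log-concave density.

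Weighting by $J(T)$ leaves the conditional law given $T$ unchanged. Therefore

$$u^{\mathsf T}I_0u=D(\nu),\qquad u^{\mathsf T}I_1u=R(\nu)>0.$$

Theorem 3.1 and the trivial bound $D\le R$ give (1.4), and inversion gives (4.1). The uniform case follows in the same way. Equality is shown in Section 5. ∎

The theorem compares information bounds, so it applies to any semiparametric estimator under the conditions that make that estimator efficient. For any smooth function of the direction, the resulting confidence interval is asymptotically at most $\sqrt2$ times as long as the parametric one. The same conclusion holds if both methods discard the observations with $X$ outside a fixed convex set of positive probability, since such trimming preserves (A2).

## 5 Examples

Let $X^{(1)},X^{(2)}$ be independent standard exponential variables, and let $\theta_0=(-1,1)$. Then

$$W=\tfrac12(|T|-T)+\min(X^{(1)},X^{(2)}),$$

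where the minimum is independent of $T$ and has variance $1/4$. For an even function $J$ it follows that

$$\frac{I_0}{I_1}=\frac1{1+\operatorname{Var}_J|T|},\tag{5.1}$$

where the variance is taken under the density proportional to $J(t)e^{-|t|}$.

In linear regression, (5.1) equals $1/2$. For logit and probit, the ratio tends to $1/2$ as the scale of the covariates tends to zero. Adding independent Gaussian covariates with zero coefficients gives the same efficiency for the coefficient of $X^{(1)}$ in every dimension.

For the second constant, take $(T,W)$ uniform on the triangle $0\le W\le1-|T|$. Then $R=1/18$ and $D=1/24$.

Without (A2) or (A3) there is no positive lower bound on the efficiency.

- Keep the exponential design, and add standard normal noise to a link with derivative $e^{(1-\varepsilon)|t|/2}$. Then (5.1) equals $\varepsilon^2/(1+\varepsilon^2)$.
- Keep the linear link, and let $W=T^2+\varepsilon N$ with $T,N$ independent standard normal. Then $I_0/I_1=\varepsilon^2/(2+\varepsilon^2)$.

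The factor two is also specific to a single index. The sum of $q+1$ independent standard exponential variables is uncorrelated with their $q$ successive differences. Its variance is $q+1$, while its conditional variance given these differences is $1$. We do not know whether $q+1$ is the best constant for $q\ge2$ indices.

## 6 Appendix

### Proof of Lemma 2.1

Choose a bounded continuous $g$ with $R(\nu)>2\int(v-g)^2d\nu$. The inequality survives restriction to a large disc. Subtract the regression line from both $v$ and $g$. This gives a log-concave probability measure on a compact convex set $K_0$ such that

$$\int v\,d\nu=\int vt\,d\nu=0\tag{6.1}$$

and $\int\chi\,d\nu>0$, where $\chi=v^2-2(v-g(t))^2$.

Log-concave measures are closed under weak limits, and those not carried by a line have log-concave densities (Borell (1974)). Hence the set $\mathcal P$ of log-concave probability measures on $K_0$ satisfying (6.1) is compact.

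Among the maximizers of $\int\chi\,d\nu$ in $\mathcal P$, choose one maximizing $\sum_j2^{-j}(\int g_j\,d\nu)^2$, where $(g_j)$ is dense in the unit ball of $C(K_0)$. This functional is strictly convex, so the chosen $\nu$ is not a proper mixture of two distinct elements of $\mathcal P$.

On a nonvertical line, (6.1) forces $v=0$ almost surely. On a vertical line it gives $\int(v-g)^2d\nu\ge\int v^2d\nu$. In both cases $\int\chi\,d\nu\le0$. So $\nu$ has a density $e^{-\Psi}$ on a convex body $K$.

Write $\Psi=\Psi_0+u$, where $\Psi_0$ is a supporting affine function at an interior point. Then $u$ is convex, nonnegative and $\nu$-integrable, and vanishes at that point. It remains to show that $u\equiv0$.

Suppose not. For $0\le c\le\frac14$ and a linear form $\ell$ with $\max_K|\ell|\le\frac14$, put

$$h=\min(\tfrac12+\ell+cu,\,1).$$

The function $1-h$ is the positive part of a concave function, so $(1-h)\nu$ is log-concave. The expression $\log h-u$ is jointly concave in $(t,v,u)$ and nonincreasing in $u\ge0$, so $h\nu$ is log-concave too.

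Let $A\ell=\int\ell\cdot(v,vt)\,d\nu$. If $A$ is singular, take $c=0$ and a small $\ell\neq0$ in its kernel. Otherwise, since $0\le h-\frac12-\ell\le cu$, Brouwer's theorem gives a fixed point of

$$\ell\mapsto-A^{-1}\!\int(h-\tfrac12-\ell)\,(v,vt)\,d\nu$$

when $c>0$ is small.

In either case $h\nu$ and $(1-h)\nu$ satisfy (6.1). Moreover, $h$ is not constant: for $c>0$, constancy would make $u$ affine and hence zero. This contradicts the choice of $\nu$. ∎

### Proof of Lemma 2.2

Integrals over planar sets are taken against $e^{-\alpha v-\beta t}$. Write $|K|$ for the mass of $K$, and put $F=R-CD$.

*Step 1: a maximizer.* The ratio $F(K)/|K|$ is invariant under affine changes of $t$. Fix $\alpha$ and a large $c_0$. Consider all pairs $(K,\beta)$ such that $K\subset[0,1]\times[-c_0,c_0]$ projects onto $[0,1]$ and $|\beta|\le c_0$. In the uniform case keep $\beta=0$. The supremum $\omega$ of $F(K)/|K|$ over this class is positive.

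A maximizing sequence has a subsequence along which $\beta$ converges and $K$ converges in the Hausdorff metric. The limit is not a segment, because such a segment would be nonvertical and would force $R/|K|\to0$. So the densities converge in $L^1$, and the supremum is attained, at $K$ say.

Any convex body inside $K$ can be stretched to project onto $[0,1]$, and this does not increase $|\beta|$. Hence

$$F(K)=\omega|K|,\qquad F(K_1)\le\omega|K_1|\quad\text{for all convex bodies }K_1\subset K.\tag{6.2}$$

Subtract the regression line from $v$. This preserves (6.2) and uniformity, and makes (6.1) hold on $K$.

*Step 2: small cuts.* The function $\Phi(t,v)=v^2-C(v-\mu(t))^2$ is continuous on $K$. Suppose that removing a small set $\Delta$ leaves a convex body. By (6.1),

$$R(K\setminus\Delta)=R(K)-\int_\Delta v^2+O(|\Delta|^2),\qquad D(K\setminus\Delta)\le D(K)-\int_\Delta(v-\mu)^2.$$

Together with (6.2), this yields

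$$\int_\Delta(\Phi-\omega)\ge-O(|\Delta|^2).\tag{6.3}$$

Every extreme point lies in caps of arbitrarily small diameter, so $\Phi\ge\omega$ at extreme points.

The axis $v=0$ meets the interior of $K$, and it meets the boundary at two points $(c_-,0)$ and $(c_+,0)$ with $c_-<c_+$. Since $\Phi\le0$ there, these points are not extreme. Each therefore lies inside a maximal boundary segment that crosses the axis, and $\Phi>0$ at the endpoints of that segment.

Neither segment is vertical. For a vertical one we would have both $-a>\mu-a$ and $b>b-\mu$, that is, $\mu<0<\mu$.

Suppose that one of the segments lies on the lower boundary, along the line $v=a_0(t)$. Extend $\eta$ to a nonnegative convex function on $\mathbb R$, and take $\Delta=K\cap\{v<a_0+\varepsilon\eta\}$ in (6.3). Outside the segment we have $a>a_0$. Dividing by $\varepsilon$ and using dominated convergence gives

$$\int(\phi-\omega)\,\eta\,e^{-\alpha a-\beta t}dt\ge0$$

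over the segment, which is (iii).

*Step 3: the two segments lie on the same side.* Write their lines as $t=c_\pm+\tau_\pm v$, with $\tau_\pm\neq0$. It suffices to prove $\tau_-\tau_+<0$. Indeed, both segments are then on the lower boundary, or both on the upper one, and in the latter case we replace $v$ by $-v$.

For $c_-<c<c_+$, the integral of $v$ over $K\cap\{t\le c+\tau v\}$ increases strictly with $\tau$, from negative to positive values. It vanishes at a unique $\tau(c)$, which is continuous in $c$. Let $H_c$ be the corresponding piece, and put $N(c)=\int_{H_c}vt$.

At $c=c_-$, the same integral of $v$ has the sign of $\tau-\tau_-$. Hence $\tau(c)\to\tau_-$ as $c\downarrow c_-$, and $t-c_--\tau_-v\to0$ uniformly on $H_c$. Thus

$$N(c)=\tau_-\int_{H_c}v^2+o(|H_c|).$$

The set $H_c$ contains $(c_-,0)$ and an endpoint of the left segment, so its vertical extent is bounded below. Its horizontal width is concave in $v$, and the density is bounded above and below on $K$. It follows that $\int_{H_c}v^2/|H_c|$ is bounded away from zero. So $N(c)$ has the sign of $\tau_-$ near $c_-$. The same argument for $K\setminus H_c$, together with (6.1), shows that $N(c)$ has the sign of $-\tau_+$ near $c_+$.

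If $\tau_-\tau_+>0$, then $N(c)=0$ for some $c$. This cut divides $K$ into two bodies $K_1,K_2$ which both satisfy (6.1). Therefore

$$R(K)=R(K_1)+R(K_2),\qquad D(K)\ge D(K_1)+D(K_2).$$

By (6.2), the second relation is an equality and $F(K_1)=\omega|K_1|$.

If $\tau(c)\ne0$, the conditional means of the two pieces differ for $t$ near $c$, which makes the second relation strict. If $\tau(c)=0$, then Step 2 applies to $K_1$, although the axis crosses a vertical segment of its boundary. Both cases are impossible. ∎

### An auxiliary lemma

We write $z=L-y$. We use the classical inequality

$$E\xi^2\le2(E\xi)^2\tag{6.4}$$

for $\xi\ge0$ with a log-concave density (Karlin, Proschan and Barlow (1961)). We also use the fact that multiplying a density by a nondecreasing function, and renormalizing, makes it stochastically larger.

**Lemma 6.1**

*(a) The functions $\rho$ and $\bar\rho$ are nonincreasing, with values in $(0,1]$. Moreover, $\bar\rho(L)\le\rho(L/2)$ and $1/\bar\rho(L)\ge1+L/10$.*

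*(b) For $r\ge0$,*

$$\frac{m(y)}{m_r(y)}\ge r+(1-r)\rho(y),\qquad E_{r,L}\,m^2\ge[r+(1-r)\bar\rho(L)]^2\,E_{r,L}\,m_r^2.$$

*For $r<0$, we have $E_{r,L}\,m^2\ge\bar\rho(L)^2E_{r,L}\,y^2/4$.*

*(c) For $r\ge0$, we have $2m_r(L/2)\le E_{r,L}\,z$, and*

$$E_{r,L}(z-\delta)^2\le2E_{r,L}\,m_r^2\qquad\text{whenever}\quad 2m_r(L/2)\le\delta\le E_{r,L}\,z.$$

The case $\delta=E_{r,L}z$ of (c) was suggested by spectral gap bounds for slice sampling (Natarovskii, Rudolf and Sprungk (2021)). We need the whole range of $\delta$, and give a direct proof.

*Proof.* Put

$$G(y)=\frac{e^y-1-y}{y^2}=\int_0^1(1-\xi)e^{\xi y}d\xi,\qquad B(y)=\frac y2\coth\frac y2-1=\sum_{j\ge1}\frac{2y^2}{y^2+4\pi^2j^2}.$$

Direct calculation gives

$$m=\frac y2-B,\qquad 1-m'=\frac m{1-e^{-y}},\qquad \frac ym=y+\frac1G,\qquad \rho=\frac{1-m/y}{G}=\frac1G-1+m.\tag{6.5}$$

(a) The function $\coth x-1/x$ is increasing and concave on $(0,\infty)$. Concavity is equivalent to Lazarević's inequality $\cosh x\le(\sinh x/x)^3$. Hence $1-m/y=\frac12+B/y$ is increasing and concave.

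Since $G$ is log-convex, (6.5) shows that $1/\rho$ is log-convex. Near zero it equals $1+y/6+O(y^2)$. So $1/\rho$ is convex, increasing and at least $1+y/6$. The weight defining $\bar\rho(L)$ increases stochastically with $L$, so $\bar\rho$ is nonincreasing.

Next, $1/\bar\rho(L)$ is the mean of $1/\rho$ under the density proportional to

$$\rho\,m^2e^y(L-y)=y^2(L-y)\cdot(1-m')(1-m/y).$$

The last two factors increase, so this density has mean at least $3L/5$. Jensen's inequality gives $1/\bar\rho(L)\ge1/\rho(3L/5)$, and both bounds follow.

(b) By (6.4), $GG''\le2G'^2$. Thus $1/G$ is convex, and so is $Q(y)=y/m(y)$. The tangent at $y$ gives

$$\frac{m(y)}{m_r(y)}=\frac{Q(ry)}{Q(y)}\ge1+(r-1)(1-\rho(y))=r+(1-r)\rho(y).$$

We next check that $\rho'=(1/G)'+m'\ge-\frac12$.

- For $y\le2$, we have $(1/G)'\ge(1/G)'(0)=-\frac23$ and $m'\ge m'(2)>\frac16$.
- For $y\ge2$, we have $m'>0$ and $(1/G)'\ge\frac1{G(2)}-\frac1{G(1)}=\frac4{e^2-3}-\frac1{e-2}>-\frac12$.

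For $r\ge0$, let $\pi_r$ be the law on $[0,L]$ with density proportional to $m_r^2(L-y)e^{ry}$. The logarithmic derivative of $d\pi_r/d\pi_1$ is

$$[2\rho(ry)+ry-2\rho(y)-y]/y,$$

which is nonnegative for $r\geq1$ and nonpositive for $r\le1$. Hence $(1-r)\pi_r[\rho]\ge(1-r)\bar\rho(L)$. It follows that

$$\frac{E_{r,L}\,m^2}{E_{r,L}\,m_r^2}=\pi_r[(m/m_r)^2]\ge\big(\pi_r[m/m_r]\big)^2\ge[r+(1-r)\bar\rho(L)]^2.$$

For $r<0$, repeat this with $2m/y\ge\rho$ and the density proportional to $y^2(L-y)e^{ry}$, which is stochastically smaller than $\pi_0$.

(c) By scaling, and by continuity at $r=0$, we may take $r=1$. Write $G=G(L)$ and $\bar B=2L^{-2}\int_0^LyB(y)\,dy$. Integration by parts, using $(1-m^2)e^y=\frac d{dy}[y(1+y/2+B)]$, gives

$$Ez=2-\frac1G,\qquad Ez^2=6-\frac{3+L}G,\qquad 2Em^2=2-\frac{1+L/3+\bar B}G.$$

Put $h=L/2$. The inequality $2m(h)\le Ez$ reduces to $h\le\sinh h$.

Since $E(z-\delta)^2$ decreases in $\delta$ for $\delta\le Ez$, it remains to treat $\delta=2m(h)$. For this value,

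$$G\,(2-\delta)^2=\frac{e^{2h}-1-2h}{(e^h-1)^2}=3-2m(h)-2m'(h),$$

and therefore

$$G\,\big[2Em^2-E(z-\delta)^2\big]=\Big[\frac h3-2B'(h)\Big]+\big[2B(h)-\bar B\big].$$

The series for $B$ shows that $B'(h)\le h/6$. It also shows that $B$ is a concave function of $y^2$ vanishing at zero, so $\bar B\le B(\sqrt2\,h)\le2B(h)$. Both brackets are nonnegative. ∎

### Proof of Lemma 3.1

For $\tilde r\le r$, the function $\eta=(L-y)_+e^{-(r-\tilde r)y}$ is convex. Since $y_1$ may be increased, admissibility implies

$$k^2E_{\tilde r,L}(y-y_0)^2>2E_{\tilde r,L}\,m^2\qquad(L>0,\ \tilde r\le r).\tag{6.6}$$

The mean $E_{\tilde r,L}\,y$ is continuous in $L$ and tends to zero with $L$. For $\tilde r\ge0$ it is at least $L/3$. References to (a), (b) and (c) are to Lemma 6.1.

**(i)** Suppose $k\le\min(1,r)$, and choose $L$ with $E_{k,L}\,y=y_0$. By (c),

$$k^2E_{k,L}(y-y_0)^2\le2E_{k,L}\,m(ky)^2\le2E_{k,L}\,m^2.$$

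This contradicts (6.6).

**(ii)** Choose $L_0$ with $E_{r,L_0}\,y=y_0$. By (6.6) and (c),

$$k^2>E_{r,L_0}\,m^2\big/E_{r,L_0}\,m_r^2.\tag{6.7}$$

Since $r>1$, part (b) gives $\gamma<\bar\rho(L_0)$. Put $L=\min(L_0,y_1)$ and $h=L/2$. Then $\gamma<\bar\rho(L)$, and it remains to prove $k(L-y_0)\ge2m(h)$.

Suppose first that $L=L_0$. For $1\le\lambda\le r$,

$$\frac{d\log E_{r,L}\,m(\lambda y)^2}{d\log\lambda}=2\,\frac{E_{r,L}[m(\lambda y)^2\rho(\lambda y)]}{E_{r,L}[m(\lambda y)^2]}\le2\bar\rho(\lambda L)\le2\rho(\lambda h)=\frac{d\log m(\lambda h)^2}{d\log\lambda}.$$

The first inequality comes from lowering the rate $r$ to $\lambda$, and the second from (a). Integrating over $\lambda$ and using (6.7), we obtain $k>m(h)/m_r(h)$. By (c), $L-y_0=E_{r,L}\,z\ge2m_r(h)$, and the claim follows.

Suppose now that $L=y_1$ and that the claim fails. Since $k>1$, the number $\sigma=(L-y_0)/2$ satisfies $\sigma<m(h)\le\min(1,h/2)$. Let $y=L-\sigma\xi$ with $\xi$ standard exponential. Applying (3.3) with $\eta e^{ry}=e^{y/\sigma}$ gives

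$$2E\,m(y_+)^2<k^2\sigma^2E(2-\xi)^2=\tfrac12k^2(L-y_0)^2.\tag{6.8}$$

By concavity and the identity $m(2h)-m(h)=h/(e^h+1)$,

$$m(y_+)-m(h)\ge\frac{(y-h)_+}{e^h+1}-\frac{(h-y)_+}2\qquad(y\le2h).$$

Here $E(y-h)_+\ge h-\sigma\ge h/2$, while $E(h-y)_+=\sigma e^{-h/\sigma}\le he^{-h}/2$. Thus $E\,m(y_+)\ge m(h)$. Now (6.8) gives $k(L-y_0)>2m(h)$, a contradiction.

**(iii)** Suppose that $L$ satisfies (3.4), and put $\delta=L-y_0>0$. If $\delta\le E_{r,L}\,z$, let $L'=L$. Otherwise $E_{r,L}\,y>y_0$, and we choose $L'<L$ with $E_{r,L'}\,y=y_0$. In both cases $\gamma\le\bar\rho(L')$. We show that (6.6) fails at $(r,L')$.

Let $0\le r<1$. By (a) and (b),

$$k\le r+(1-r)\rho(L/2)\le m(L/2)/m_r(L/2),$$

so $\delta\ge2m_r(L/2)$. Part (c) therefore applies for either choice of $L'$. Together with (b), it gives

$$k^2E_{r,L'}(y-y_0)^2\le2k^2E_{r,L'}\,m_r^2\le2E_{r,L'}\,m^2,$$

as required.

Let $r<0$, and put $x=-rL$ and $\lambda=1-x/10$. By (a), and by (b) at rate zero,

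$$k/\gamma=1+r(1/\gamma-1)\le\lambda<1,\qquad k\delta\ge2m(L/2)\ge\gamma L/2.$$

Thus $\lambda\delta\ge L/2$. Since $\delta<L$, this forces $0<x<5$. By the last assertion of (b), it is enough to show that

$$\lambda^2E_{r,L'}(y-y_0)^2\le\tfrac12E_{r,L'}\,y^2.\tag{6.9}$$

If $L'<L$, then $y_0$ is the mean of $y$, and (6.9) follows from (6.4).

If $L'=L$, then $L/(2\lambda)\le\delta\le E_{r,L}\,z$, so the left side of (6.9) is at most $E_{r,L}(\lambda z-L/2)^2$. After scaling to $L=1$, we need $\Lambda(x)\le0$, where

$$\Lambda(x)=\int_0^1\Big[\Big(\big(1-\tfrac x{10}\big)z-\tfrac12\Big)^2-\tfrac12(1-z)^2\Big]ze^{xz}dz=\sum_{j\ge2}\frac{j(j-1)(j^2-3j-23)}{100(j+2)(j+3)(j+4)}\,\frac{x^j}{j!}.$$

The coefficients are negative for $2\le j\le6$ and positive for $j\ge7$, so $\Lambda(x)/x^7$ increases on $(0,\infty)$. At $x=5$ the bracket in the integral equals $-(1-z)^2/4$, so $\Lambda(5)<0$. Hence $\Lambda<0$ on $(0,5]$. ∎
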